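# Hard Islands for SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clause set is a compositional island if the solutions of each of its subsets are connected by single flips. This note asks whether that property makes SAT easier. We turn any clause set with $n$ variables, $m$ clauses of width at most $k$ and a unique solution into a compositional island with $n+O(k+\log m)$ variables, each of whose solutions reveals the original one. The same holds with "$d$-connected" in place of "connected", for any fixed $d$, whereas "contractible" gives exactly the primal non-conflicting sets of Fang, Kilani, Lee and Stuckey. We also show that recognising compositional islands of width three is PSPACE-complete, and that at width $k\ge14$ their diameter can reach $2^{(1-12/k)n}$.

## 1 Background and Definitions

We first fix notation and collect the tools used later.

### 1.1 SAT

A *clause* is a nonempty disjunction of literals on distinct variables. We often write clauses as implications. A clause set has *width* $k$ if no clause has more than $k$ literals. A literal is *pure* in a clause set if it occurs and its complement does not.

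A *state* assigns 0 or 1 to every variable. The *solution graph* joins two solutions when they differ by one flip. The *diameter* of a clause set is the diameter of this graph.

### 1.2 Islands

The following notions are due to Fang, Kilani, Lee and Stuckey [3]. A clause set is an *island* if its solution graph is connected or empty. It is *compositional* if all its subsets are islands.

Given an ordering of the variables, the *primal literal* of a clause is the one on its least variable. We call a clause set *primal non-conflicting* if, for some ordering, no two primal literals are complementary. Such sets are compositional islands, but the converse fails [3].

### 1.3 Solution Complexes

Let the variables range over $[0,1]$, with $\bar x=1-x$. A clause *holds through* one of its literals if that literal has value 1. The *solution complex* $X(C)$ consists of the points at which all clauses of $C$ hold. It is the union of the faces of the cube all of whose vertices are solutions, so its 1-skeleton is the solution graph.

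A space is *$d$-connected* if it is nonempty and every map into it from a sphere of dimension at most $d$ is null-homotopic. Every nonempty space is $(-1)$-connected. We use three standard facts.

- **(F1)** Suppose a coordinate projection maps one compact polyhedron onto another with $d$-connected fibres, where $d\ge0$. Then it is bijective on $\pi_i$ for $i\le d$ and surjective on $\pi_{d+1}$. If the fibres are contractible, it is a homotopy equivalence [12].
- **(F2)** Let $A_t$ be a nonempty subcomplex of a contractible finite complex $E_t$, for $t=1,\dots,T$. The set of $z\in\prod_tE_t$ with $z_t\in A_t$ for some $t$ is homotopy equivalent to the join $A_1*\dots*A_T$. The join of an $i$-connected and a $j$-connected complex is $(i+j+2)$-connected [7], so this set is $(T-2)$-connected.
- **(F3)** A subcomplex whose inclusion is a homotopy equivalence is a deformation retract. If $X,R$ are subcomplexes and the pair $(R,R\cap X)$ is $j$-connected, then so is $(X\cup R,X)$ [5, Chapters 0 and 4].

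## 2 Compositional Islands

A satisfiable compositional island looks ideal for local search. From any state, some path reaches a solution without ever falsifying a clause that was true at the start. There is thus no barrier to cross, however the clauses are weighted.

We can demand more. Call $C$ *$d$-compositional* if $X(C')$ is empty or $d$-connected for every $C'\subseteq C$. The case $d=0$ is compositionality.

Primal non-conflicting sets are easy to recognise, have linear diameter, and come with a solution. It is natural to ask how much of this follows from compositionality alone.

- Can compositional islands be recognised efficiently?
- Are their solutions joined by short paths?
- Is it easier to find a solution of a satisfiable one than to solve SAT in general?

Theorems 2, 3 and 4 give a hardness result or a lower bound for each question, and Theorem 4 is our main result. Theorem 1 identifies the stronger property that does characterise the primal non-conflicting sets.

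The closest earlier work concerns the solution space of a single formula. Gopalan, Kolaitis, Maneva and Papadimitriou [4] showed that connectivity at width three is PSPACE-complete and that the diameter can reach $2^{n/2}$; see also [11]. Finding a solution of an ordinary island is hard under randomised reductions, because a formula with one solution is an island [13]. Schnider and Weber [9] studied $X(C)$ and raised the question of whether topologically simple solution spaces imply tractability. For random formulas, see [14]. We know of no earlier hardness result under the requirement that *every subset* be connected.

Three operations on clause sets will be useful.

**Lemma 1.** *Deleting all clauses that contain a pure literal $l$ preserves the homotopy type of the solution complex.*

***Proof:*** Raising $l$ to 1 deformation retracts the old and the new complex onto the same set. □

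To *split* a clause $A\vee B$ is to replace it by $A\vee y$ and $\bar y\vee B$, where $y$ is new. Forgetting $y$ maps the new solutions onto the old ones and paths to walks. Hence splitting does not reduce the diameter of an island. Repeated splitting gives width three.

**Lemma 2.** *Let $S$ be a subset of a split clause set. Form $S'$ by merging the two halves if both are in $S$, and by discarding any lone half. Then $X(S)\simeq X(S')$. In particular, splitting does not change whether a set is $d$-compositional.*

***Proof:*** If both halves are present, forgetting $y$ maps $X(S)$ onto $X(S')$ with fibres $\{0\}$, $\{1\}$ or $[0,1]$. Now apply (F1), as in [9, Lemma 2.5]. A lone half has a pure literal on $y$, so Lemma 1 applies. If neither half is present, $y$ is unconstrained. □

For clause sets $C_1,\dots,C_T$ on disjoint variables, take new variables $M_t$. Let $\mathrm{Or}(C_1,\dots,C_T)$ consist of the *top clause* $M_1\vee\dots\vee M_T$ and the clauses $\bar M_t\vee c$ for $c\in C_t$.

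**Lemma 3.** *Suppose every $C_t$ is satisfiable. A subset of $\mathrm{Or}(C_1,\dots,C_T)$ without the top clause has a contractible complex. A subset with the top clause has the homotopy type of $X(C_1')*\dots*X(C_T')$, where $C'_t\subseteq C_t$ records the retained clauses.*

***Proof:*** Let $E_t$ be the complex of the retained clauses $\bar M_t\vee c$. It is contractible by Lemma 1, and its part with $M_t=1$ is $X(C'_t)$. Without the top clause we get $\prod_tE_t$. With it, (F2) applies. □

## 3 Primal Non-Conflicting Clause Sets

The converse that fails in [3] becomes true once we ask for connectivity in all dimensions.

**Theorem 1.** *The following are equivalent for a clause set $C$.*

1. *$C$ is primal non-conflicting.*
2. *$X(C')$ is contractible for every $C'\subseteq C$. Equivalently, $C$ is satisfiable and $d$-compositional for every $d$.*
3. *$X(C')$ has Euler characteristic 1 for every $C'\subseteq C$.*

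***Proof:*** Assume 1. In a nonempty subset, all occurrences of the least occurring variable are primal, so this variable gives a pure literal. Repeated use of Lemma 1 gives 2, and 2 implies 3.

Assume 3. We claim that every nonempty subset has a pure literal. Otherwise take a minimal nonempty subset $A$ without one. Inclusion–exclusion gives
$$\chi(X(A))=\sum_{B\subseteq A}(-1)^{|B|}\sum_\varphi(-1)^{\dim\varphi},$$
where $\varphi$ ranges over the faces on which no literal occurring in $B$ is identically 1. The inner sum is a product with one factor for each variable $x$.

- If $x$ does not occur in $B$, the factor is $1+1-1=1$.
- If $x$ occurs with one sign, the factor is $1-1=0$.
- If $x$ occurs with both signs, the factor is $-1$.

By minimality only $B=\emptyset$ and $B=A$ contribute. Thus $\chi(X(A))=1\pm1$, contradicting 3.

Now repeatedly pick a pure literal and delete its clauses. Order the variables as they are picked, with the rest last. The primal literal of each clause is then the literal that deleted it, which proves 1. □

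## 4 Recognising an Island

At width two the only obstruction is a cycle of implications. Form a graph on the literals, with an edge $\{x,\bar x\}$ for each variable and an edge $\{l,l'\}$ for each clause $l\vee l'$.

**Proposition 1.** *A clause set of width two is compositional if and only if this graph has a unique perfect matching. This can be tested in polynomial time.*

***Proof:*** The edges $\{x,\bar x\}$ form a perfect matching, which is unique exactly when it has no alternating cycle. Such a cycle amounts to clauses $l_1\to l_2,\dots,l_q\to l_1$ on $q\ge2$ distinct variables. These clauses do not form an island.

Conversely, suppose some subset has solutions $s,s'$ in different components, and choose them at minimum Hamming distance. Let $L$ be the set of literals true in $s$ and false in $s'$. By minimality, flipping any $l\in L$ in $s$ falsifies a clause of the subset. Since $s'$ satisfies that clause, it is $l'\to l$ for another $l'\in L$. Following these implications backwards gives a cycle.

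To test uniqueness, delete each edge $\{x,\bar x\}$ in turn and look for a perfect matching. □

With wider clauses, any island with a known solution can be made compositional. We add a large connected region that non-solutions may enter at once, but that solutions may enter at only one place.

Let $G=G_1\cup\dots\cup G_p$ have a solution $s^*$. Let $H_0$ be the unit clauses describing $s^*$. For $j\ge1$, let $H_j$ be a clause set equivalent to the negation of $G_j$. With new variables $u,z_0,\dots,z_p$, define $E$ to consist of
$$c\vee u\quad(c\in G),\qquad \bar z_j\vee c\vee u\quad(c\in H_j,\ 0\le j\le p),\qquad \bar u\vee z_0\vee\dots\vee z_p .$$

**Lemma 4.** *The set $E$ is satisfiable. If $G$ is not an island, neither is $E$. If $G$ is an island, then $E$ is compositional and its diameter is at least that of $G$.*

***Proof:*** The solutions with $u=1$ are exactly the states with $u=1$ and $z\ne0$. They form a nonempty connected set.

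A solution with $u=0$ satisfies $G$, so it has $z_j=0$ for $j\ge1$. It can have $z_0=1$ only at $s^*$. The solution graph of $E$ is therefore a copy of that of $G$, joined to a connected graph by a single path starting at $s^*$. So $E$ is an island exactly when $G$ is, and distances within the copy are unchanged.

Next, every non-solution of $E$ reaches a solution without falsifying any true clause.

- If $u=1$, set $z_0=1$.
- If $u=0$ and $z\ne0$, set $u=1$.
- If $u=0$ and $z=0$, some $G_j$ is false and so $H_j$ is true. Set $z_j=1$ and then $u=1$.

Thus each solution of a subset of $E$ is joined, through solutions of that subset, to a solution of $E$. If $E$ is an island, so is the subset. □

The next lemma is a form of the hardness result in [4]. We include a proof because we need the solution $s^*$.

**Lemma 5.** *Given a clause set $G$ and a solution $s^*$, it is PSPACE-hard to decide whether $G$ is an island.*

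***Proof:*** Take a deterministic polynomial-space machine and an input. Encode pairs of a configuration and a step counter by nonzero strings of polynomial length. The counter is wide enough to count all configurations.

Define $f$ on strings of this length. It sends the zero string and all accepting pairs to the zero string. It advances any other pair by one step when a step is possible within the space and counter bounds. It sends everything else to the initial pair. Every orbit reaches the zero string or the initial pair. Hence the graph with edges $\{v,f(v)\}$ is connected if and only if the machine accepts.

Take variables $\alpha,\beta$ and two registers $U,V$. A register *holds* $v$ if it consists of $v$ followed by the complement of $v$. Let $G$ say that:

- $\alpha\vee\beta$;
- if $\alpha$, then $U$ holds a string, and if $\beta$, then $V$ holds a string;
- if $\alpha\wedge\beta$, then the strings $v,v'$ held in $U,V$ satisfy $v'\in\{v,f(v)\}$.

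The last condition uses the usual clauses for the gates and output of a circuit, each extended by $\bar\alpha\vee\bar\beta$.

Let $U_v$ be the set of solutions with $\alpha=1$ in which $U$ holds $v$. Define $V_v$ similarly. The set $U_v$ is connected, since setting $\beta=0$ leads into a subcube of solutions. This subcube also supplies $s^*$. The same argument applies to $V_v$.

Every flip between solutions keeps $\alpha=1$ or keeps $\beta=1$, so it stays inside one of these sets. Finally, $U_v$ meets $V_{v'}$ exactly when $v'\in\{v,f(v)\}$. So $G$ is an island exactly when the machine accepts. □

**Theorem 2.** *For every fixed $d\ge0$, it is PSPACE-hard to decide whether a satisfiable clause set of width three is $d$-compositional. This holds even when deleting one clause leaves a primal non-conflicting set. For $d=0$ the problem is PSPACE-complete.*

***Proof:*** Build $E$ from an instance of Lemma 5, taking the $G_j$ to be single clauses. Form $\mathrm{Or}(E,Q_1,\dots,Q_d)$, where each $Q_i$ says by two clauses that two new variables are equal.

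If $G$ is an island, every subset of $E$ has a nonempty connected complex. By Lemma 3 and (F2), the new set is $d$-compositional. If $G$ is not an island, the complex of the new set is, up to homotopy, the $d$-fold suspension of a disconnected space. It has nonzero reduced homology in dimension $d$.

Split to width three. Deleting one fragment of the top clause leaves a primal non-conflicting set, by Lemmas 2 and 3 and Theorem 1.

For $d=0$, polynomial space suffices to run through all subsets and all pairs of solutions, testing reachability by Savitch's theorem. □

## 5 Crossing an Island

Lemma 4 adds few variables when the groups $G_j$ are large. We apply it to a counter in which each digit can advance only as the digit below runs back and forth.

**Theorem 3.** *For every $k\ge14$ and infinitely many $n$, some compositional island of width $k$ on $n$ variables has diameter at least $2^{(1-12/k)n}$.*

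***Proof:*** Put $\ell=\lfloor(k-2)/2\rfloor\ge6$ and $q=2^{\ell-2}$. The $\ell$-cube has an induced cycle of length at least $\frac{77}{256}2^\ell$ [1]. It therefore has an induced path with positions $0,\dots,q$.

Take $r$ blocks of $\ell$ variables. Let $G_i$ say that block $i$ lies on this path and, for $i>1$, that:

- if its position is $1\bmod4$, then block $i-1$ is at position 0;
- if its position is $3\bmod4$, then block $i-1$ is at position $q$.

Both $G_i$ and its negation can be written with width $2\ell$. Let $G=\bigcup_iG_i$. A flip between solutions of $G$ moves one block by one position.

We check that $G$ is an island. A block at an odd position is not at an end, so it can step to an even position. We may therefore assume all positions are even. By induction on $i$, blocks $1,\dots,i$ can then reach any even positions while the others stay fixed. Indeed, to move block $i$ by two, first bring block $i-1$ to the required end.

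Let $T_i$ be the least length of a path of solutions along which block $i$ goes from one end to the other. On the way it visits $q/2$ odd positions. Between the first visits to consecutive ones, block $i-1$ goes from end to end. Hence $T_1\ge q$ and $T_i\ge(q/2-1)T_{i-1}$, so $T_r\ge2^{(\ell-4)r}$.

Apply Lemma 4 with the groups $G_i$. Split the last clause of $E$ to width three, using $r-1$ new variables. The result is compositional, has width $2\ell+2\le k$, and has $n=(\ell+2)r+1$ variables. Since $\ell+2>k/2$, for large $r$ we have
$$(\ell-4)r=\Bigl(1-\frac6{\ell+2}\Bigr)(n-1)\ge\Bigl(1-\frac{12}k\Bigr)n.\qquad\Box$$

The exponent is optimal apart from the constant 12. For an absolute constant $\gamma>0$ and every fixed $k$, the solutions of a clause set of width $k$ form a union of $O(2^{(1-\gamma/k)n})$ subcubes [8]. A shortest path has at most $n+1$ states in each of them.

## 6 Landing on an Island

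Search can be confined to an island only after one of its solutions has been found. Using several disjoint copies of a formula already shows that this first step is hard.

**Proposition 2.** *Fix $d\ge0$. If a solution of every satisfiable $d$-compositional set of width three can be found in polynomial time, then $\mathrm P=\mathrm{NP}$.*

***Proof:*** Apply $\mathrm{Or}$ to $d+2$ disjoint copies of a clause set $G$, and split. If $G$ is satisfiable, the result is satisfiable and $d$-compositional, by Lemmas 2 and 3 and (F2). Any solution contains a solution of $G$. So we can decide $G$ by running the algorithm for its time bound and checking the output. □

This leaves room for a large speed-up, such as running time $2^{n/(d+2)}$. We exclude that by storing the solution only once.

A unique solution is not enough by itself, because a compositional island with a unique solution $s^*$ is solved by unit propagation. To see this, suppose some variables remain unassigned. Keep the clauses used in the propagation. For each unassigned variable, also keep a clause that $s^*$ satisfies through this variable alone. That clause contains a second unassigned variable. In the resulting subset $s^*$ is isolated, yet flipping all unassigned variables gives another solution.

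**Theorem 4.** *Fix $d\ge0$. A clause set $G$ of width $k$, with $n$ variables and $m\ge2$ clauses, can be transformed in polynomial time into a clause set $F$ with $n+O(k+\log m)$ variables such that:*

1. *every solution of $F$ yields a solution of $G$ in polynomial time;*
2. *if $G$ has exactly one solution, then $F$ is satisfiable and $d$-compositional.*

*The implied constant and the degree of the polynomial depend only on $d$.*

The plan is to let $d+2$ verifiers share the variables $x_1,\dots,x_n$ of $G$, and to require that one of them accepts. If deleting clauses lets a verifier accept wrongly, it can keep accepting while almost all the $x_i$ move to the solution. The few that cannot move are replaced by private variables in the other verifiers.

### 6.1 The Construction

Put $T=d+2$ and $h=(d+1)4^d$.

A *patch* is the set of variables occurring in some $h$ or fewer clauses of $G$. There are at most $(m+1)^h$ patches. Give them binary names of a common length $O(\log m)$, repeating each bit $d+1$ times. A face of dimension at most $d$ then contains at most one name.

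Take new variables $y_1,\dots,y_{hk}$ and a vector $\sigma$ of variables as long as a name. For a patch $D$, fix an injection of $D$ into the $y$-variables. Write $g^D$ for the result of this substitution in a clause $g$. Let $G^*$ consist of:

- the clause $(\sigma=\mathrm{name}(D))\to g^D$, for each patch $D$ and each $g\in G$;
- the clause $\sigma\ne v$, for each string $v$ that is not a name.

A solution of $G^*$ yields a solution of $G$ that agrees with it on the $x_i$ outside the named patch.

A *check* is a pair $e=(\lambda,g)$, where $g\in G^*$ and $\lambda\in\{0,\dots,d\}$ is its *layer*. We give each check a set $S_e\subseteq\{1,\dots,p\}$, where $2\le p=O(\log m)$, so that:

- sets in different layers are disjoint;
- no $S_e$ is contained in the union of $h$ or fewer others.

These are superimposed codes in the sense of [6], and they can be built greedily. Let $\ell=\lceil\log_2|G^*|\rceil$, and consider words of length $\ell$ over $4^h$ letters. The fraction of words agreeing with a given word in at least $\ell/h$ places is at most $2^\ell4^{-\ell}=2^{-\ell}$. So we can pick one word for each $g\in G^*$, with any two agreeing in fewer than $\ell/h$ places. Let $S_{(\lambda,g)}$ consist of the triples $(\lambda,\text{place},\text{letter})$ given by the word of $g$.

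Take variables $a_1,\dots,a_p$. A *claim* is a nonempty set $\Gamma$ of at most $2^d$ checks. It asserts that $a_i=1$ for all $i\in\bigcup_{e\in\Gamma}S_e$, and that the clause of some check in $\Gamma$ is false. By distributivity this assertion is a clause set $K_\Gamma$ of polynomial size. A claim is *true* at a point of the cube if all clauses of $K_\Gamma$ hold there. Fix a surjection $v\mapsto\Gamma(v)$ from the strings of some length $O(\log m)$ onto the claims.

A *verifier* has its own copies of $y,\sigma,a$. It also has its own variables $M$, $b_1,\dots,b_p$, $w_1,\dots,w_T$, and its own *pointers* $\rho_1,\dots,\rho_T$. Each pointer is a vector of variables naming a claim. The clauses of the verifier are the following, **each extended by the literal $\bar M$**:

$$\begin{array}{lll}
(1)& b_1\vee\dots\vee b_p,&\\
(2)_i& b_i\to a_i\vee w_1\vee\dots\vee w_T& (1\le i\le p),\\
(3)_i& b_i\wedge a_i\to b_{i+1}& (1\le i\le p,\ b_{p+1}=b_1),\\
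(4)& \bigwedge_{i\in S_e}a_i\to g& (e=(\lambda,g)\text{ a check}),\\
(5)& w_j\wedge(\rho_j=v)\to c& (1\le j\le T,\ v\text{ a string},\ c\in K_{\Gamma(v)}).
\end{array}$$

The set $F$ consists of $T$ verifiers, which share only the $x_i$, and the *top clause* $M_1\vee\dots\vee M_T$. It has polynomial size and $n+O(k+\log m)$ variables.

### 6.2 Connectivity of the Subsets

We will deform a solution complex piece by piece. The following variant of the usual nerve argument combines the deformations.

**Lemma 6.** *Let a finite cubical complex $Y$ be a union of subcomplexes, called pieces, and let $Y'\subseteq Y$ be a subcomplex. Suppose that $I\cap Y'\hookrightarrow I$ is a homotopy equivalence whenever $I$ is an intersection of between 1 and $d+1$ pieces. Then every map into $Y$ from a sphere of dimension at most $d$ is homotopic to a map into $Y'$.*

***Proof:*** For a nonempty set $S$ of pieces, let $I_S$ be their intersection and $\Delta_S$ the simplex on $S$. Put $\hat Y=\bigcup_S\Delta_S\times I_S$. The fibres of the projection $\hat Y\to Y$ are simplices, so it is a homotopy equivalence by (F1).

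Let $\hat Y_q$ be the preimage of $Y'$ together with all $\Delta_S\times I_S$ having $|S|\le q$. For $|S|=q\le d+1$, the product $\Delta_S\times I_S$ meets $\hat Y_{q-1}$ in
$$(\partial\Delta_S\times I_S)\cup(\Delta_S\times(I_S\cap Y')).$$
Both this set and the whole product deformation retract onto $\Delta_S\times(I_S\cap Y')$. By (F3), the product deformation retracts onto this set. Hence $\hat Y_q$ deformation retracts onto $\hat Y_{q-1}$.

Lift the given map to $\hat Y$ up to homotopy. Cellular approximation moves it into $\hat Y_{d+1}$. Retract to $\hat Y_0$ and project. □

***Proof of Theorem 4:*** In a solution of $F$, some verifier has $M=1$. If it had $w_j=1$, then (5) would make a claim true, contradicting (4). So all its $w_j$ are 0. Then (1)–(3) force all $a_i=1$, and (4) gives a solution of $G^*$. This proves part 1.

Now let $s^*$ be the unique solution of $G$. Every $x_i$ then occurs in $G$. Fix a subset $F'\subseteq F$ and call its clauses *retained*. We show that $X(F')$ is $d$-connected. If the top clause is not retained, $X(F')$ is contractible by Lemma 1. So assume that it is retained.

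*Step 1: a true claim may stand in for a pointer.* Define $X_t$ like $X(F')$, with one exception. In each of the first $t$ verifiers, the clauses (2) are *waived* at points where some claim is true in that verifier. Thus $X(F')=X_0\subseteq\dots\subseteq X_T$.

We have $X_t=X_{t-1}\cup R$, where $R$ is the part of $X_t$ on which some claim is true in verifier $t$. Project $R$ by forgetting all $w_j,\rho_j$ of this verifier, and fix a point of the image.

Let $E_j$ be the set of values of $(w_j,\rho_j)$ allowed there by the retained clauses (5). It is contractible, by lowering $w_j$ to 0. Its part $A_j$ with $w_j=1$ is nonempty, since $\rho_j$ can name a true claim. The fibre of $R$ is $\prod_jE_j$. The fibre of $R\cap X_{t-1}$ is either this product or its part with some $w_j=1$. By (F2), it is $d$-connected in both cases.

By (F1), the pair $(R,R\cap X_{t-1})$ is $(d+1)$-connected. By (F3), so is $(X_t,X_{t-1})$. It therefore suffices to prove that $X:=X_T$ is $d$-connected.

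*Step 2: the part near the solution is $d$-connected.* Let $Z$ be the set of $x\in[0,1]^n$ that agree with $s^*$ outside some patch. It is star-shaped about $s^*$, so it is contractible. Let $X_Z$ be the part of $X$ over $Z$.

Fix $x\in Z$, with patch $D$. The allowed values of the private variables of one verifier form a contractible complex, by lowering $M$ to 0. Its part with $M=1$ is nonempty. To see this, take all $a_i=b_i=1$, all $w_j=0$ and $\sigma=\mathrm{name}(D)$, and copy $s^*|_D$ into $y$. By (F2), the fibre of $X_Z$ over $x$ is $d$-connected. By (F1), so is $X_Z$.

*Step 3: covering the $d$-skeleton.* For each verifier we define four kinds of subcomplexes of $X$, called pieces. Each requires $M=1$ in that verifier, together with one of the following conditions.

- *Claim piece $\Gamma$:* the claim $\Gamma$ is true.
- *Pointer piece $(j,\varphi)$:* $w_j=1$ and $\rho_j\in\varphi$. Here $\varphi$ is a face of dimension at most $d$.
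- *Cycle piece $i$:* clause $(2)_i$, if retained, holds through $\bar b_i$ or $a_i$. Clause $(3)_i$, if retained, holds through $\bar b_i$ or $\bar a_i$. If (1) is retained, then $b_i=1$.
- *Patch piece $(D,\varphi,J)$:* $\sigma\in\varphi$, the vector $x$ agrees with $s^*$ outside $D\cup J$, and every retained $(2)_i$ holds through $\bar b_i$ or $a_i$. Here $\varphi$ is a face of dimension at most $d$ containing $\mathrm{name}(D)$, and $J$ consists of at most $d$ of the $x_i$.

Take a face of $X$ of dimension at most $d$, and evaluate everything at its centre. Some verifier has $M=1$. Suppose the face lies in no claim, pointer or cycle piece of that verifier. We show that it lies in a patch piece.

No claim is true and no $w_j$ equals 1. So every retained $(2)_i$ holds through $\bar b_i$ or $a_i$. We deduce that all $a_i>0$.

- Suppose (1) is not retained. For each $i$, the face can miss cycle piece $i$ only if $(3)_i$ is retained and holds through neither $\bar b_i$ nor $\bar a_i$. Hence $a_i>0$.
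- Suppose (1) is retained, so that some $b_i=1$. The same reasoning for this $i$ gives $a_i>0$ and $b_{i+1}=1$. Continue around the cycle.

At most $d$ of the $a_i$ differ from 1. Hence some layer has $a_i=1$ on all its sets $S_e$. If each of the at most $2^d$ vertices of the face falsified a clause of $G^*$, the corresponding checks in this layer would form a true claim. So some vertex satisfies $G^*$.

By uniqueness, that vertex agrees with $s^*$ outside the patch $D$ it names. The face therefore lies in a patch piece, with $J$ the set of $x_i$ that vary on it.

*Step 4: deforming an intersection of pieces.* Choose between 1 and $d+1$ pieces, and let $I$ be their intersection. In the verifier of each chosen piece, *mark* the following checks.

- For a claim piece $\Gamma$, mark the checks in $\Gamma$.
- For a pointer piece $(j,\varphi)$, mark the checks in $\Gamma(v)$ for every vertex $v$ of $\varphi$.
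- For a cycle piece $i$, mark one check $e$ with $i\in S_e$, if there is one.

Each piece marks at most $4^d$ checks, so at most $h$ are marked in all. Call $x_i$ *held* if it occurs in a marked check or in the set $J$ of a chosen patch piece. The $x$-variables of any check lie in one clause of $G$, and $|J|\le d\le4^d$. Hence all held variables lie in one patch.

We perform five moves in order, each made of straight-line homotopies.

(a) In each verifier with no chosen piece, lower $M$ to 0. The top clause holds through another verifier. From now on all clauses of these verifiers hold through $\bar M$, so we consider only the others.

(b) In each verifier with a chosen cycle piece $i$, go around the cycle starting at $i+1$. Lower $b_r$ to 0 unless cycle piece $r$ is chosen. Clause (1), if retained, holds through $b_i$. Clause $(3)_{r-1}$ does not need $b_r$, because either $b_{r-1}$ is already 0 or cycle piece $r-1$ is chosen.

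(c) Lower to 0 every $w_j$ that has no chosen pointer piece. Only the clauses (2) contain $w_j$ positively. With a chosen claim piece they are waived. With a chosen pointer piece they hold through its $w$-variable. With a chosen patch or cycle piece, each retained $(2)_i$ now holds through $\bar b_i$ or $a_i$.

After this move, consider a retained clause (5) that holds through neither $\bar w_j$ nor a literal on $\rho_j$. It must come from a claim all of whose checks are marked.

(d) In each verifier with no chosen patch piece, lower $a_i$ to 0 unless cycle piece $i$ is chosen or $i\in S_e$ for a marked check $e$. The clauses (5) are safe by the last remark. A retained $(2)_i$ is waived by a chosen claim, or holds through the $w$-variable of a chosen pointer piece, or holds through $\bar b_i$ by (b).

The set $S_e$ of an unmarked check is not covered by the marked sets. So in these verifiers, the clause (4) of every unmarked check now holds through some $\bar a_i$.

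(e) Move every $x_i$ that is not held to its value in $s^*$. Chosen claims involve only held $x$-variables, so they stay true. The clauses (2) therefore remain satisfied or waived. Each retained clause (5) holds through a private literal or has only held $x$-variables. The same is true of (4) in verifiers with no chosen patch piece.

Finally, consider (4) in a verifier with a chosen patch piece $(D,\varphi,J)$. Clauses for a patch other than $D$ hold through a literal on $\sigma$, since $\varphi$ contains only one name. Clauses for $D$ contain only $x$-variables outside $D$. These are held or already have their values in $s^*$, so they do not move. The remaining clauses contain no $x_i$.

None of the moves disturbs the condition defining a chosen piece, so the homotopy stays in $I$. It ends in $X_Z$, because the held variables lie in a patch. It keeps $I\cap X_Z$ inside $X_Z$, because a coordinate that agrees with $s^*$ never moves. Thus $I\cap X_Z\hookrightarrow I$ is a homotopy equivalence.

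*Step 5: conclusion.* Take a map into $X$ from a sphere of dimension at most $d$. By cellular approximation and Step 3, it is homotopic to a map into the union $Y$ of the pieces. By Step 4 and Lemma 6, with $Y'=Y\cap X_Z$, it is homotopic to a map into $X_Z$. By Step 2 it is null-homotopic. Since $X_Z$ is nonempty, $X$ is $d$-connected. □

### 6.3 Consequences for Running Time

Standard reductions remove the assumptions on width and uniqueness, at a cost of $2^{o(n)}$.

**Corollary 1.** *Fix $d\ge0$ and $\delta>0$. Suppose a bounded-error randomised algorithm finds a solution of any satisfiable $d$-compositional set on $n$ variables in time $2^{\delta n}$ times a polynomial in its size. Then SAT with $n$ variables and polynomially many clauses, of any width, can be decided in randomised time $2^{(\delta+o(1))n}$.*

***Proof:*** Let the input have $m$ clauses, and put $\ell=\lceil\log_2n\rceil$. We first reduce the width to $k=\ell^2$ by Schuler's branching [10]. Given a longer clause, either keep only its first $k$ literals or set those literals false. A branch has at most $m$ steps of the first kind and $n/k$ of the second. So there are at most $(m+n+1)^{n/k}=2^{o(n)}$ resulting clause sets, and the input is satisfiable exactly when one of them is.

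Next we isolate a solution, in the spirit of [13, 2]. Divide the variables into at most $\lceil n/\ell\rceil$ blocks of size at most $\ell$. For each block choose $j\in\{1,\dots,\ell+1\}$ uniformly. Allow each assignment of the block independently with probability $2^{-j}$, and forbid the others by clauses.

Suppose the earlier blocks have exactly one allowed joint assignment that extends to a solution of the unrestricted set. Let $N\ge1$ assignments of the next block continue it towards such a solution. With probability $1/(\ell+1)$ we have $1/4<N2^{-j}\le1/2$. In that case exactly one of the $N$ is allowed with probability at least $N2^{-j}(1-N2^{-j})\ge1/8$. A satisfiable set is thus left with exactly one solution with probability at least
$$(8\ell+8)^{-\lceil n/\ell\rceil}=2^{-o(n)}.$$

Theorem 4 now gives a set of polynomial size with at most $n+O(\log^2n)$ variables. Run the assumed algorithm for its time bound and check the output. Repeating this $2^{o(n)}$ times for each branch decides the input with bounded error. □

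So for each fixed $d$, an exponential saving over exhaustive search on these islands would give the same saving for SAT with polynomially many clauses. Requiring all $d$ at once brings us back to the primal non-conflicting sets.

Our reductions concern finding a solution. When $G$ is unsatisfiable, the sets they produce need not be compositional. We leave open whether satisfiability can be *decided* in polynomial time for clause sets promised to be compositional.
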